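# ISOPERIMETRY GOVERNS FINITE-CONFIDENCE BEST-ARM IDENTIFICATION IN BOUNDED-DEGREE FACTORED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In factored Multi-Agent Multi-Armed Bandits (MAMABs), the characteristic time gives the cost of Best-Arm Identification (BAI) as the risk δ vanishes. It does not say how that cost grows with the number N of agents at a fixed risk. We study this question for Gaussian semi-bandit feedback, with bounded action sets, factor sizes and degrees. The answer depends on an isoperimetric parameter V of the interaction graph, its *cohesive volume*. Consider instances with bounded factor ranges and characteristic time at most T, where T exceeds a constant. On every graph, O(T(log(N/δ) + V + log log T)) rounds suffice. With at least three actions per agent, Ω(T(log(N/δ) + V/log 2V)) rounds are necessary in the worst case. The two bounds evaluate V at scales that differ by a constant factor. For fixed T and δ, the worst-case cost is therefore Θ(log N) at bounded treewidth and nearly linear in N on square grids. Our algorithm is also asymptotically optimal on every instance. It runs without a coordinator, using one exchange of unrestricted messages between neighbors per round, at an additive cost that does not depend on the network diameter.

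## 1 INTRODUCTION

In a factored MAMAB, N agents each choose one of K actions, and the team reward is a sum of local factors that are observed separately (Bargiacchi et al., 2018; Vannella et al., 2023). The model targets large networks such as wind farms and radio systems. Its premise is that sparse interactions keep learning feasible as the network grows.

For fixed-confidence BAI, the limit δ → 0 is understood. With unit-variance noise, the optimal number of rounds is asymptotic to $2T^\star_\theta\log(1/\delta)$, where $T^\star_\theta$ is the characteristic time. Anonymous (2027) computes $T^\star_\theta$ on a junction tree and attains this limit with Junction-Tree Track-and-Stop (JT-TaS).

This limit fixes the network, so it does not test the premise. The stopping threshold of JT-TaS is at least the number of reward parameters, which is linear in N, and its allocation is computed by a coordinator. Two questions remain. When does a small characteristic time make a large network quick to learn? Can the agents learn that quickly by talking only to their neighbors?

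We approach both through a comparison of volume and boundary. A bound $T^\star_\theta\le T$ says, up to constants, that moving s agents off the optimum costs at least $\sqrt{s/T}$. If a set of agents can be split along a cut that is small on this scale, the costs of its parts nearly add. Repeated splitting improves square-root growth to linear growth. The only obstacles are sets with no small cut, which we call *cohesive*. Conversely, every large cohesive set supports a hard testing problem that the characteristic time does not detect.

**Contributions.** Throughout, action sets, factor sizes and degrees are bounded. In this summary, factor ranges are at most one and T exceeds a constant.

1. **Two-sided bounds on every graph.** Let $V_G(x)$ be the size of the largest cohesive set at scale x. Over instances with $T^\star_\theta\le T$, the cost beyond order $T\log(N/\delta)$ is $O(T\,V_G(CT)+T\log\log T)$. For $K\ge3$, every δ-PAC algorithm needs order $T\log(N/\delta)+T\,V_G(cT)/\log(2V_G(cT))$ rounds on some such instance (Thm. 13).
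2. **Treewidth affects sample complexity.** At treewidth $w\ge1$, $O(T\log(N/\delta)+w^2T^2)$ rounds suffice. For $K\ge3$, the second term is necessary on long grids of width w, up to a factor $\log(wT)$ (Cor. 14).
3. **Optimal identification without a coordinator.** Local Track-and-Stop (L-TaS) uses only neighbor-to-neighbor messages, of unrestricted size. At treewidth w it needs
$$(1+\varepsilon)\,2T^\star_\theta\log(1/\delta)+O_\varepsilon(wT\log N+w^2T^2)$$
rounds in expectation, without knowing T (Thm. 12, Cor. 14). On some graphs, every such local protocol needs order $wT\log N$ rounds (Prop. 5).

## 2 RELATED WORK

**Factored multi-agent bandits.** Vannella et al. (2023) derive the characteristic time and track a mean-field approximation of it. The closest work, Anonymous (2027), gives an exact junction-tree formulation and an asymptotic guarantee, with width serving as a computational parameter. Its Lemma 11 compares $T^\star_\theta$ with the ratio of disagreement to squared gap, and is our starting point. For additive rewards without interactions, Xu et al. (2026) obtain a bound logarithmic in the number of agents.

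**Combinatorial BAI at finite confidence.** Chen et al. (2017) pay an overhead proportional to the logarithm of the number of actions, which here is $N\log K$. They show that it is necessary for specially designed families. Katz-Samuels et al. (2020) replace it by a Gaussian width, with a matching lower bound for non-interactive maximum likelihood. Jourdan et al. (2021) and Tzeng et al. (2023) study finite-time guarantees for asymptotically optimal semi-bandit algorithms.

Gaps normalized by Hamming distance appear in Gabillon et al. (2016) and Cao and Krishnamurthy (2019). Our Lem. 9 adapts the latter's normalized deviation inequality to connected sets. What is new is that the normalized gap is controlled by the characteristic time and the graph, and that the resulting bound is nearly necessary on each graph, for all adaptive algorithms.

**Isoperimetry, testing and local algorithms.** Comparing a boundary with the square root of a volume is the idea of Imry and Ma (1975) for random-field magnets. Cohesive volume is related to the separation profile of Benjamini et al. (2012). Our lower bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

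The communication model is that of Linial (1992). Our random clustering is a variant of that of Miller et al. (2013), and averaging local solutions over random clusters follows Kuhn et al. (2006). Gamarnik et al. (2014) obtain locality of optimal decisions for suitable random rewards. Here locality follows from a bound on the characteristic time.

## 3 PROBLEM SETTING

**Factored reward model.** There are $N\ge2$ agents, each with action set $\{0,\dots,K-1\}$. Factor e has a nonempty scope $\mathcal S_e$ of at most k agents, and each agent lies in between 1 and D scopes. The mean reward is $\theta(a)=\sum_e\theta_e(a_e)$. Playing a reveals independent samples $\mathcal N(\theta_e(a_e),1)$, one per factor. A known variance $\sigma^2$ is handled by rescaling.

A pair $(e,a_e)$ is an *entry*. With $m=K^k$, there are at most $DNm$ entries. The *primal graph* G joins agents that share a scope, and has degree at most kD. Constants $c,C>0$ depend only on $(K,k,D)$.

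**Notations.** The ball of radius r around agent i is $\Lambda(i,r)$. The set of factors meeting a set P of agents is $\mathcal E(P)$, so $|P|/k\le|\mathcal E(P)|\le D|P|$. The number of edges between disjoint sets is $\mathrm{cut}(P,P')$. Let $\mathrm{dis}(a,b)=\{i:a_i\ne b_i\}$ and $h(a,b)=|\mathrm{dis}(a,b)|$.

No scope meets two connected components of $\mathrm{dis}(a,b)$. Hence, for any factored function f, the difference $f(a)-f(b)$ is the sum of the changes caused by switching each component alone. We call this *additivity*.

**Best-Arm Identification.** Let Θ be the set of instances with a unique best action $a^\star$. Write $\Delta(a)=\theta(a^\star)-\theta(a)$ and $h(a)=h(a,a^\star)$. For a distribution μ on joint actions with factor marginals $\mu_e$, define

$$\Phi_\mu(a)=\sum_{e:\,a_e\ne a^\star_e}\Big(\frac1{\mu_e(a_e)}+\frac1{\mu_e(a^\star_e)}\Big),\qquad T^\star_\theta=\min_\mu\max_{a\ne a^\star}\frac{\Phi_\mu(a)}{\Delta(a)^2}.\tag{1}$$

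The *range* and the *normalized gap* of θ are

$$B_\theta=\max_e\,(\max\theta_e-\min\theta_e),\qquad \kappa_\theta=\min_{a\ne a^\star}\frac{\Delta(a)}{h(a)}.$$

**Definition 1.** An algorithm is δ-PAC if, on every $\theta\in\Theta$, it stops at an almost surely finite time τ and errs with probability at most δ. Let $\Theta(B,T)=\{\theta\in\Theta:B_\theta\le B,\ T^\star_\theta\le T\}$. The worst-case sample complexity of the factor structure is

$$\mathsf S(B,T,\delta)=\inf_{\delta\text{-PAC algorithms}}\ \sup_{\theta\in\Theta(B,T)}\mathbb E_\theta[\tau].$$

Correctness is thus required on all of Θ, as usual. Every δ-PAC algorithm satisfies $\mathbb E_\theta[\tau]\ge2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta)$ (Vannella et al., 2023).

**Local protocols.** In a *local protocol*, each agent knows $N,K,k,D$, its identifier and its own scopes, and has private randomness. It sees the configurations and rewards of its own factors. After each round it exchanges one message, of any size, with each neighbor. Each agent eventually commits irrevocably to its own coordinate of the answer, and continues to play and relay messages. The time τ is that of the last commitment. A local protocol is in particular a BAI algorithm.

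**Definition 2 (Cohesion).** A nonempty set F of agents is *x-cohesive* if

$$\mathrm{cut}(P,F\setminus P)\ge\sqrt{|P|/x}\qquad\text{for all }P\subseteq F\text{ with }|P|\le|F|/2.$$

The *cohesive volume* $V_G(x)$ is the largest size of an x-cohesive set.

Cohesive sets are connected, singletons are cohesive, and $V_G$ is nondecreasing. We also need the following form of Lemma 11 of Anonymous (2027).

**Lemma 3.** *For every $\theta\in\Theta$,*

$$\frac4k\max_{a\ne a^\star}\frac{h(a)}{\Delta(a)^2}\le T^\star_\theta\le2mD\max_{a\ne a^\star}\frac{h(a)}{\Delta(a)^2},\qquad \kappa_\theta\le DB_\theta,\qquad B_\theta^2T^\star_\theta\ge\frac4D.$$

*Proof.* Each term of $\Phi_\mu$ is at least 4, and is at most 2m for uniform μ. This gives the first pair of bounds. Changing one agent alters $s\le D$ factors and has gap at most $sB_\theta$, which gives the other two. □

## 4 SAMPLE-COMPLEXITY LOWER BOUNDS

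**Theorem 4 (Cohesive sets force samples).** *Let $K\ge3$, $\delta\le1/4$ and $x=B^2T/(8k^4mD)\ge1$. For every factor structure, with $V=V_G(x)$,*

$$\mathsf S(B,T,\delta)\ge cT\Big(\log\frac N\delta+\frac V{\log(2V)}\Big).$$

The proof is in App. A.1. On a cohesive set, we penalize each edge with exactly one endpoint playing action 0. Cohesion makes it unprofitable for a small part of the set to leave 0. If the whole set leaves, each agent earns $|u_i|$ by choosing correctly between two actions, and pays a fixed price. The learner must therefore estimate $\sum_i|u_i|$. The characteristic time only accounts for estimating $\sum_i\pm u_i$ with fixed signs, which is easier by a factor of order $V/\log V$.

Local protocols must also wait for information to travel.

**Proposition 5 (Cost of locality).** *For all positive integers $x,w,d$, there is a structure with $k=2$, $D=5$, treewidth below 2w and $N\le2^{d+1}xw^2$, on which every δ-PAC local protocol has*

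$$\mathbb E_\theta[\tau]\ge(1-2\delta)(xwd-1)\qquad\text{for some }\theta\in\Theta(1,80K^2x).$$

For $T=80K^2x$, $\delta\le1/4$ and large d, this is $\Omega(wT\log N)$. The proof is in App. A.2.

## 5 FROM THE CHARACTERISTIC TIME TO LOCALITY

Lem. 3 alone gives only $\kappa_\theta^{-2}\le kT^\star_\theta N/4$. The next result replaces N by the cohesive volume.

**Theorem 6 (Linear growth of gaps).** *For every $\theta\in\Theta$,*

$$\kappa_\theta^{-2}\le k\,T^\star_\theta\,V_G\big(16kD^2B_\theta^2T^\star_\theta\big).$$

Linear growth inside a ball determines the optimal action at its center, whatever the rewards are elsewhere. A *Λ-deviation* of b is an action that agrees with b outside Λ.

**Lemma 7 (Screening).** *Let $\Lambda=\Lambda(i,r)$ with $r\ge1$. Let f be a factored function whose tables in $\mathcal E(\Lambda)$ have range at most $B'>0$, and put $\zeta=2DB'(N^{1/r}-1)$. Suppose that*

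- *$f(b)-f(a)\ge\zeta h(a,b)$ for every Λ-deviation a of b, and*
- *$f(b')\ge f(a')$ for every Λ-deviation $a'$ of $b'$.*

*Then $b_i=b'_i$.*

The cohesive volume is controlled by separators. A *balanced separator* of an n-vertex graph is a vertex set whose removal leaves components of size at most n/2.

**Proposition 8 (Cohesive volumes).** *Let $x\ge1$.*

*(a) If G has treewidth at most w, then $V_G(x)\le4x(kD)^2(w+1)^2$.*

*(b) If every n-vertex induced subgraph has a balanced separator of size at most $An^\beta$, with $A\ge1$ and $0\le\beta<1/2$, then $V_G(x)\le(4x(kDA)^2)^{1/(1-2\beta)}$.*

*(c) If G is a $w\times n$ grid with $n\ge w$, then $V_G(x)\ge\min\{N,xw^2\}$.*

The proofs for this section are in App. B.

## 6 LOCAL TRACK-AND-STOP

L-TaS follows the Track-and-Stop principle (Garivier and Kaufmann, 2016) on balls of growing radius. Given $\varepsilon\in(0,1]$, set

$$\alpha=\frac1{\lceil64/\varepsilon\rceil},\quad \phi=\frac{1+\alpha}{1-\alpha},\quad \omega=\Big(\frac\alpha K\Big)^k,\quad Q=\frac2{\alpha\omega},\quad M=(kD)^2(mQ)^{2D}.$$

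We write $C_\varepsilon$ for quantities bounded by $C\varepsilon^{-C}$.

**Schedule.** Let $t_0=0$, $t_1=4/\alpha$ and $t_{\ell+1}=t_\ell+\lceil\alpha t_\ell\rceil$ for $\ell\ge1$. Epoch ℓ consists of the rounds in $(t_{\ell-1},t_\ell]$. Define

$$r_\ell=\Big\lfloor\frac{\alpha t_\ell}4\Big\rfloor,\quad y_\ell=\log\frac{4N\ell^2}\delta,\quad \lambda_\ell=\sqrt{\frac{8D\log(2M)}{\omega t_\ell}},\quad \gamma_\ell(y)=\sqrt{\frac{4y}{\omega t_\ell}}+\lambda_\ell.$$

Below we fix ℓ and write $t=t_\ell$ and $r=r_\ell$.

**Estimates.** *Snapshot* ℓ is taken at time t. An entry j observed $N_j$ times is *valid* if $N_j\ge\omega t/2$. For a valid entry, put $q_j=\lceil t/(\alpha N_j)\rceil\le Q$ and $v_j=\alpha q_j/t$. Let $\hat\theta_j$ be the average of its first $\lceil1/v_j\rceil\le N_j$ observations. Then

$$v_j\le\min\Big\{\frac{1+\alpha}{N_j},\ \frac2{\omega t}\Big\}.\tag{2}$$

Write $v(a,b)=\sum_{e:a_e\ne b_e}(v_{e,a_e}+v_{e,b_e})$ and $\xi=\hat\theta-\theta$.

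**Local candidates and targets.** For an agent u, the *candidate* $b^u$ maximizes the sum of $\hat\theta_e$ over $e\in\mathcal E(\Lambda(u,2r+1))$. Coordinates that do not enter this sum are set to 0. Freezing the agents outside $\Lambda(u,r)$ at $b^u$ turns $\hat\theta$ into a *local instance* on $\Lambda(u,r)$, with scopes $\mathcal S_e\cap\Lambda(u,r)$.

If all gaps of the local instance are at least $\lambda_\ell$, let $\mu^u$ solve its program (1) within a factor $1+\alpha$. Otherwise let $\mu^u$ be uniform. If an entry needed for $b^u$ is invalid, $\mu^u$ is uniform and u skips the test below. The *target* of u is $\nu^u=(1-\alpha)\mu^u+\alpha\,\mathrm{Unif}$. All choices follow fixed deterministic rules.

**Cluster sampling.** In each round, every agent u independently draws $E_u\sim\mathrm{Exp}(1)$ and $A^u\sim\nu^u$. With $\psi_i(u)=(N^{1-\mathrm{dist}(i,u)/r}-1)_+$, agent i follows the leader

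$$\pi(i)=\arg\min_u E_u/\psi_i(u)$$

and plays $A^{\pi(i)}_i$. Given the leaders, every entry is observed with probability at least ω.

**Local stopping rule.** Let $B^u$ be $2\gamma_\ell(y_\ell)$ plus the largest range of $\hat\theta_e$ over $e\in\mathcal E(\Lambda(u,r))$. Put $\zeta^u=2DB^u(N^{1/r}-1)$. Agent u commits to $b^u_u$ if every $\Lambda(u,r)$-deviation a of $b^u$ satisfies

$$\hat\theta(b^u)-\hat\theta(a)\ \ge\ \sqrt{2y_\ell\,v(a,b^u)}+(\lambda_\ell+\zeta^u)\,h(a,b^u).\tag{3}$$

> **Algorithm 1: L-TaS, run by each agent i**
>
> Play uniformly at random in epochs 1 and 2. For $\ell=1,2,\dots$:
>
> 1. At time $t_\ell$, take snapshot ℓ and draw the random seeds for epoch $\ell+2$.
> 2. During epoch $\ell+1$, forward all scopes, snapshots and seeds received.
> 3. At time $t_{\ell+1}$, commit if not yet committed and (3) holds for $u=i$. Compute $\nu^u$ for all $u\in\Lambda(i,r_\ell)$.
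> 4. During epoch $\ell+2$, play by cluster sampling with these targets and radius $r_\ell$.

Step 3 uses data held within distance $3r_\ell+1\le\alpha t_\ell$, which arrive during epoch $\ell+1$. So L-TaS is a local protocol. Its *coordinated version* takes $r=\infty$. Balls are then connected components, each component follows a single leader, and $\zeta^u=0$.

**Analysis.** Fix θ and drop it from subscripts.

**Lemma 9 (Connected deviations).** *For each ℓ and $y>0$, the following event $\mathcal G_\ell(y)$ has probability at least $1-2N\exp(-y)$. Every valid entry has $|\xi_j|\le\gamma_\ell(y)$. Moreover, whenever $\mathrm{dis}(a,b)$ is connected and the entries in $v(a,b)$ are valid,*

$$|\xi(a)-\xi(b)|\le\sqrt{2y\,v(a,b)}+\lambda_\ell h(a,b).$$

Let $\mu_s$ be the law of the action in round s, given the rewards and the seeds used in earlier rounds. Let $\mu_{s,j}\ge\omega$ be its marginal at entry j. Call snapshot ℓ *accurate* if, for all entries j and actions a,

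$$N_j\ge(1-\alpha)\sum_{s\le t_\ell}\mu_{s,j},\qquad |\xi(a)-\xi(a^\star)|\le\alpha\Delta(a),\qquad |\xi_j|\le DB.\tag{4}$$

The first condition makes all entries valid. Let $t_\circ=C_\varepsilon(\kappa^{-2}+(B/\kappa)\log N)$, with a sufficiently large constant. The second term is omitted in the coordinated version.

**Lemma 10 (Accuracy).** *If $t_\ell\ge t_\circ$, snapshot ℓ is accurate except with probability $CN\exp(-t_\ell/(C_\varepsilon(1+T^\star)))$. When it is accurate, every $b^u$ agrees with $a^\star$ on $\Lambda(u,r_\ell+1)$.*

**Lemma 11 (Local targets are globally near-optimal).** *If $t_\ell\ge t_\circ$ and snapshot ℓ is accurate, the sampling law μ of epoch $\ell+2$ satisfies $\Phi_\mu(a)\le\phi^5T^\star\Delta(a)^2$ for every $a\ne a^\star$.*

Lem. 11 covers all competitors, including those that fit in no ball.

**Theorem 12 (Guarantee for L-TaS).** *Let $K\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. L-TaS is δ-PAC, and for every $\theta\in\Theta$,*

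$$\mathbb E_\theta[\tau]\le(1+\varepsilon)\,2T^\star_\theta\log\frac1\delta+C_\varepsilon\Big[(1+T^\star_\theta)\log\big(N\log(3+T^\star_\theta)\big)+\frac1{\kappa_\theta^2}+\frac{B_\theta}{\kappa_\theta}\log N\Big].$$

*The coordinated version is δ-PAC and satisfies this bound without the last term. With $\varepsilon=1/\log\log(1/\delta)$, both versions satisfy $\mathbb E_\theta[\tau]/\log(1/\delta)\to2T^\star_\theta$ as $\delta\to0$.*

The proofs are in App. C.

**Computational cost.** The statistical results do not restrict treewidth. At treewidth w, a candidate requires one max-sum pass. Test (3) is a junction-tree recursion augmented with the integer $t\,v(a,b^u)/\alpha\le2DNQ$. By Theorem 5 and Proposition 6 of Anonymous (2027), a target is obtained from a second-order cone program of size polynomial in N, $K^w$, $1/\alpha$ and the ratio of empirical range to minimum gap. That gap is at least $\lambda_\ell$ whenever a program is solved.

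## 7 SAMPLE COMPLEXITY OF A FACTOR GRAPH

**Theorem 13 (Main result).** *Fix $K\ge3$, k and D. For every factor structure, every $B>0$, every $T\ge\max\{1,C/B^2\}$ and every $\delta\le1/4$,*

$$cT\Big(\log\frac N\delta+\frac{V_-}{\log(2V_-)}\Big)\ \le\ \mathsf S(B,T,\delta)\ \le\ CT\Big(\log\frac N\delta+V_++\log\log(3+T)\Big),$$

*where $V_-=V_G(cB^2T)$ and $V_+=V_G(CB^2T)$. The upper bound also holds for $K=2$, and is attained without knowledge of B or T.*

*Proof.* The lower bound is Thm. 4. For the upper bound, apply Thm. 12 to the coordinated version with $\varepsilon=1$, and bound $\kappa_\theta^{-2}$ by Thm. 6. □

**Corollary 14.** *Let $K\ge3$, $B=1$, $T\ge C$ and $\delta\le1/4$.*

*(a) At treewidth at most w, with $w\ge1$, we have $\mathsf S\le C(T\log(N/\delta)+w^2T^2)$. On $\Theta(1,T)$, the local protocol L-TaS satisfies*

$$\mathbb E_\theta[\tau]\le(1+\varepsilon)\,2T^\star_\theta\log(1/\delta)+C_\varepsilon\big(wT\log N+w^2T^2\big).$$

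*(b) On a $w\times n$ grid with $n\ge w$, we have $\mathsf S\ge cT(\log(N/\delta)+W/\log(2W))$, where $W=\min\{N,w^2T\}$.*

*(c) Under the separator condition of Prop. 8(b), we have $\mathsf S\le CT\big(\log(N/\delta)+(CA^2T)^{1/(1-2\beta)}\big)$.*

*Proof.* Insert Prop. 8 into Thm. 13. For the local bound, Thm. 6 and Prop. 8(a) give $1/\kappa_\theta\le CwT$, which we insert into Thm. 12. □

For fixed T and δ, the worst-case cost is thus $\Theta(\log N)$ for every separator exponent below 1/2. On square grids, whose exponent is 1/2, it lies between $\Omega(N/\log N)$ and $O(N)$.

## 8 CONCLUSION

At finite confidence, the characteristic time must be supplemented by the cohesive volume of the interaction graph. When that volume is bounded, BAI takes a number of rounds logarithmic in the network size and needs no coordinator. When it is large, no algorithm avoids a nearly proportional overhead in the worst case.

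Our bounds leave a factor $\log V$, an additive $T\log\log T$, and a constant in the scale of $V_G$. The last can matter near scales where $V_G$ jumps. The lower bound is a worst-case statement and uses three actions. Binary actions, unbounded degrees and bounded message sizes remain open.

# APPENDIX

## A LOWER BOUND PROOFS

### A.1 Proof of Theorem 4

Fix a δ-PAC algorithm and let $S=\sup_{\Theta(B,T)}\mathbb E_\theta[\tau]$. Put $g=\sqrt{2mD/T}$ and $J=B/k^2$, so that $J=2g\sqrt x\ge2g$. Let $\mathbf 0$ be the all-zero action. By Lem. 3,

$$\theta(\mathbf 0)-\theta(a)\ge g\sqrt{h(a,\mathbf 0)}\ \text{ for all }a\quad\Longrightarrow\quad a^\star=\mathbf 0\ \text{ and }\ T^\star_\theta\le T.\tag{5}$$

Our instances have at most one term per agent and one per edge of G. Assign each term to one factor that contains its agents. A factor receives at most $k+\binom k2\le k^2$ terms. So $B_\theta\le B$ whenever each term has range at most J.

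**Step 1: reduction to testing.** Consider two priors on θ. Under the first, with probability at least 0.95, θ lies in $\Theta(B,T)$ and has optimum $\mathbf 0$. Under the second, with probability at least 0.95, $\mathbf 0$ is not optimal. Suppose the two induced laws of the first $\lfloor n\rfloor$ rounds are within total variation 0.1. We claim that $S\ge n/4$.

Suppose not, and consider the event $\{\tau\le n,\ \hat a=\mathbf 0\}$. By Markov's inequality, its probability under the first prior is at least $0.95(1-\frac14-\delta)\ge0.475$. Whenever $\mathbf 0$ is not optimal, its probability is at most δ. This includes instances with ties, because the probability is continuous in θ and Θ is dense. Its probability under the second prior is thus at most 0.3, a contradiction.

In both constructions below, the unknown part of agent i's term is $u_i$ times a known function of $a_i$ with values in $\{0,\pm1\}$. A round can therefore be simulated from independent $\mathcal N(u_i,1/k)$ samples, adding fresh noise to bring each factor's variance to one. By sufficiency, it is enough to bound the total variation for independent observations $Y_i\sim\mathcal N(\sqrt{kn}\,u_i,1)$.

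**Step 2: the logarithmic terms.** Let $\theta(a)=\sum_iu_i\mathbf 1\{a_i\ne0\}$. If all $u_i=-g$, then $\theta\in\Theta(B,T)$ by (5). Scaling this instance down until $T^\star_\theta=T$ gives

$$S\ge2T\,\mathrm{kl}(1-\delta,\delta)\ge cT\log(1/\delta).\tag{6}$$

Take the unscaled instance as the first prior. For the second, change one uniformly chosen $u_i$ to $+g$. The $\chi^2$ divergence between the laws of Y is $(\exp(4kng^2)-1)/N$. For $n=\log N/(8kg^2)$, the total variation is therefore at most $N^{-1/4}/2$. Step 1 gives $S\ge cT\log N$ for $N\ge625$, and (6) covers smaller N.

It remains to prove $S\ge cTV/\log(2V)$. By (6), we may assume that V exceeds any given constant depending on $(K,k,D)$.

**Step 3: the priors.** We use Lemma 1 of Cai and Low (2011), together with Bernstein's asymptotics for polynomial approximation of $|u|$, recalled there. For every even $q\ge2$, there are two probability measures on $[-1,1]$ with equal moments up to order q, whose means of $|u|$ differ by at least $c_0/q$. Here $c_0>0$ is absolute.

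Take $q=2\lceil\log_2V\rceil$. Rescale these measures to $\varpi_0,\varpi_1$ on $[-U,U]$ so that

$$\mathbb E_{\varpi_1}|u|-\mathbb E_{\varpi_0}|u|=\frac{8g}{\sqrt V},\qquad U\le\frac{8gq}{c_0\sqrt V}.$$

Let z be the midpoint of the two means, and let F be an x-cohesive set of size V. For an action a, put $P=\{i\in F:a_i\ne0\}$, and let $h'$ count the nonzero coordinates outside F. With $\chi(1)=1$ and $\chi(b)=-1$ for $b\ge2$, define

$$\theta^u(a)=-J\,\mathrm{cut}(P,F\setminus P)+\sum_{i\in P}\big(\chi(a_i)u_i-z\big)-Jh'.$$

Each term has range at most $\max\{J,3U\}=J$ for large V. The two priors draw $(u_i)_{i\in F}$ independently from $\varpi_0$ and from $\varpi_1$.

Under the second prior, some action with $P=F$ has reward $\sum_{i\in F}(|u_i|-z)$, whose mean is $4g\sqrt V$. By Hoeffding's inequality, this exceeds $\theta^u(\mathbf 0)=0$ except with probability $\exp(-32g^2/U^2)$. That probability tends to zero as V grows.

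**Step 4: the first prior has small characteristic time.** Let $Z(P)=\sum_{i\in P}(\mathbb E_{\varpi_0}|u|-|u_i|)$ and $j(P)=\mathrm{cut}(P,F\setminus P)$. Then

$$-\theta^u(a)\ge\Psi(P)+Jh',\qquad \Psi(P):=Jj(P)+\frac{4g|P|}{\sqrt V}+Z(P).$$

Since F is connected, a subset is determined up to complement by its cut edges. So at most $2(kDV)^j$ subsets have $j(P)=j$. By Hoeffding's inequality, each of them violates

$$|Z(P)|\le U\sqrt{|P|\,j(P)\log(kDV)}\tag{7}$$

with probability at most $2(kDV)^{-2j}$. Summing over $j\ge1$, (7) holds for all nonempty proper subsets except with probability $4/(kDV-1)$. Also $|Z(F)|\le g\sqrt V$ except with probability $2\exp(-2g^2/U^2)$. Assume both events, which have joint probability at least 0.95 for large V.

If $|P|\le V/2$, cohesion gives $|P|\le\sqrt{V|P|}\le\sqrt{Vx}\,j(P)$. For large V we have $UV^{1/4}\sqrt{\log(kDV)}\le g$. Hence (7) yields

$$|Z(P)|\le gx^{1/4}j(P)\le Jj(P)/2,\tag{8}$$

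and so $\Psi(P)\ge g\sqrt x\,j(P)\ge g\sqrt{|P|}$.

If $|P|>V/2$, write $Z(P)=Z(F)-Z(F\setminus P)$ and apply (8) to the complement. This gives $\Psi(P)\ge2g\sqrt V-g\sqrt V\ge g\sqrt{|P|}$.

Finally $Jh'\ge g\sqrt{h'}$. Thus (5) applies, and $\theta^u\in\Theta(B,T)$ has optimum $\mathbf 0$.

**Step 5: indistinguishability.** Let $n=q/(12kU^2)$ and $R=\sqrt{kn}\,U$, so $R^2=q/12$. Let $p_0,p_1$ be the densities of one $Y_i$ under the two priors, and let φ be the standard normal density.

We have $\varphi(y-s)/\varphi(y)=\sum_ls^l\mathrm{He}_l(y)/l!$, where the Hermite polynomials are orthogonal under φ with squared norms $l!$. The first q moments of the priors agree. By Cauchy–Schwarz and $l!\ge(l/3)^l$,

$$\|p_1-p_0\|_1^2\le\int\frac{(p_1-p_0)^2}\varphi\le4\sum_{l>q}\frac{R^{2l}}{l!}\le4\sum_{l>q}4^{-l}\le4^{1-q}.$$

The total variation over all V coordinates is at most $V2^{-q}\le1/V$. Step 1 now gives

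$$S\ge\frac n4\ge\frac{cV}{g^2q}\ge\frac{cTV}{\log(2V)}.$$

Averaging this bound with those of Step 2 proves the theorem. □

### A.2 Proof of Proposition 5

Take the complete binary tree of depth d, and replace each edge by a path of $L=xw$ edges. Let G be its Cartesian product with a path on w vertices, with one factor per edge. The bounds on N, degree and treewidth are immediate. Call the copies of the tree *layers*, the copies of the path *fibers*, and the copies of the leaves *terminals*.

For $b\in\{0,1\}$, let

$$\theta^b(a)=-\tfrac12\#\{\text{edges whose endpoints disagree}\}-\tfrac12\#\{\text{terminals not playing }b\}.$$

Each terminal's term is placed on its tree edge, so $B_{\theta^b}\le1$. Let P be the set of agents not playing b. Let j be the number of edges leaving P plus the number of terminals in P. Then $\Delta(a)\ge j/2$.

Consider a component of P within one layer, containing s vertices that have two children. It has $s+1$ downward exits, counting both terminals and outgoing edges. It has at most $(2s+1)L$ vertices. Hence $|P|\le2Lj$, and at most j layers meet P.

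If $j\ge w$, then $|P|\le2xj^2$. If $j<w$, some layer misses P, so every fiber meeting P contains an edge leaving P. At most j fibers then meet P, and $|P|\le j^2$. In both cases $h(a)\le8x\Delta(a)^2$, and Lem. 3 gives $T^\star_{\theta^b}\le80K^2x$.

The two instances differ only on factors whose agents are at distance at least $dL-1$ from a copy of the root. Through round $dL-2$, that agent's view has the same law under both instances, while its correct answers differ. It therefore commits by then with probability at most 2δ. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Theorem 6

Write $B=B_\theta$, $g=2/\sqrt{kT^\star_\theta}$, $x=16kD^2B^2T^\star_\theta$ and $V=V_G(x)$. Note that $2BD/\sqrt x=g/4$.

Fix $a\ne a^\star$. For $F\subseteq\mathrm{dis}(a,a^\star)$, let $\Delta(F)$ be the gap of the action equal to a on F and to $a^\star$ elsewhere. Lem. 3 gives $\Delta(F)\ge g\sqrt{|F|}$.

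For disjoint $P,P'$, a factor contributes to $\Delta(P)+\Delta(P')-\Delta(P\cup P')$ only if it meets both sets, and then contributes at most 2B. Each such factor contains an edge between the sets, and each edge lies in at most D factors. Therefore

$$\Delta(P\cup P')\ge\Delta(P)+\Delta(P')-2BD\,\mathrm{cut}(P,P').\tag{9}$$

We prove by induction on $|F|$ that

$$\Delta(F)\ge\frac g2\Big(\sqrt{|F|}+\frac{|F|}{\sqrt V}\Big).$$

For $|F|\le V$ this follows from $\Delta(F)\ge g\sqrt{|F|}$. Otherwise F is not x-cohesive. It splits into $P,P'$ of sizes $1\le p\le p'$ with $\mathrm{cut}(P,P')<\sqrt{p/x}$. By (9) and the induction hypothesis,

$$\Delta(F)\ge\frac g2\Big(\sqrt p+\sqrt{p'}+\frac{|F|}{\sqrt V}\Big)-\frac g4\sqrt p\ \ge\ \frac g2\Big(\sqrt{p+p'}+\frac{|F|}{\sqrt V}\Big).$$

The last step uses $\sqrt{p+p'}\le\sqrt{p'}+p/(2\sqrt{p'})\le\sqrt{p'}+\sqrt p/2$.

Taking $F=\mathrm{dis}(a,a^\star)$ gives $\kappa_\theta\ge g/(2\sqrt V)$, as claimed. □

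### B.2 Proof of Lemma 7

Let $P=\mathrm{dis}(b,b')$ and $P_s=P\cap\Lambda(i,s)$. For $s\le r$, exchange the coordinates of b and $b'$ on $P_s$. This produces Λ-deviations a of b and $a'$ of $b'$, so

$$\zeta|P_s|\le f(b)-f(a)+f(b')-f(a').$$

A factor contributes to the right side only if it meets both $P_s$ and $P\setminus P_s$. It then contains an agent of $P_{s+1}\setminus P_s$, and contributes at most $2B'$. Thus $\zeta|P_s|\le2DB'(|P_{s+1}|-|P_s|)$, that is, $|P_{s+1}|\ge N^{1/r}|P_s|$.

If $b_i\ne b'_i$, then $|P_0|=1$ and $|P_{r+1}|\ge N^{(r+1)/r}>N$, which is impossible. □

### B.3 Proof of Proposition 8

Let F be x-cohesive, with a balanced separator of size at most s, where $s\ge1$. We claim that $|F|\le4x(kDs)^2$. This is clear if $s\ge|F|/2$. Otherwise some union P of the remaining components has size in $[|F|/4,|F|/2]$: take one component of that size if it exists, and else add components greedily. Every edge from P to $F\setminus P$ ends in the separator. Hence $|F|/4\le|P|\le x(kDs)^2$.

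Part (a) follows because induced subgraphs have treewidth at most w, and hence balanced separators of size at most $w+1$ (Robertson and Seymour, 1986). Part (b) follows by taking $s=A|F|^\beta$.

For (c), let F be a $w\times n'$ subgrid with $n'=\min\{n,\lfloor2xw\rfloor\}\ge w$. Then $|F|\ge\min\{N,xw^2\}$. Let $|P|\le|F|/2$ and $j=\mathrm{cut}(P,F\setminus P)$.

If $j\ge w$, then $|P|\le xw^2\le xj^2$. If $j<w$, some row and some column contain no cut edge. Since rows cross columns, all such rows and columns lie on the same side of the cut. The other side is confined to at most j rows and j columns. As P is the smaller side, $|P|\le j^2$. So F is x-cohesive. □

## C PROOFS FOR LOCAL TRACK-AND-STOP

We attach an independent stream of Gaussian rewards to each entry. Seeds are sent in advance but affect nothing before their round, so we treat them as fresh in that round.

Since $r_\ell\ge\alpha t_\ell/8$, the constant in $t_\circ$ can be chosen so that $t_\ell\ge t_\circ$ implies

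$$\lambda_\ell\le\frac{\alpha\kappa}2,\qquad \frac{\log N}{r_\ell}\le\frac{\kappa}{C'_\varepsilon B}\le\frac D{C'_\varepsilon}.\tag{10}$$

Here $C'_\varepsilon\ge D$ is as large as the proofs below require. In particular, $N^{1/r_\ell}-1\le2(\log N)/r_\ell$. The conditions on $r_\ell$ are automatic in the coordinated version.

### C.1 Proof of Lemma 9

A connected set of s agents is traversed by a walk of $2(s-1)$ steps, so there are at most $N(kD)^{2s}$ such sets. Given the set $\mathrm{dis}(a,b)$, there are at most $(mQ)^{2Ds}$ choices of the entries in $v(a,b)$ and of their integers $q_j$. This makes at most $NM^s$ choices in total.

Each choice fixes the stream prefixes that are averaged. The corresponding error is then a centered Gaussian of variance at most $v=v(a,b)$. Its absolute value exceeds $\sqrt{2v(y+s\log(2M))}$ with probability at most $(2M)^{-s}\exp(-y)$. A union bound over all choices and all $s\ge1$ costs $N\exp(-y)$, and covers the data-dependent values of $q_j$.

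By (2), $v\le4Ds/(\omega t)$. Hence $\sqrt{2vs\log(2M)}\le\lambda_\ell s$, which gives the stated inequality.

For single entries there are at most $DNmQ\le NM$ choices. The same argument with $s=1$ and $v_j\le2/(\omega t)$ gives $|\xi_j|\le\gamma_\ell(y)$, at a further cost of at most $N\exp(-y)$. □

### C.2 Proof of Lemma 10

We have $\sum_{s\le t}\mu_{s,j}\ge\omega t$. By Azuma's inequality, the first condition of (4) fails with probability at most $DNm\exp(-\alpha^2\omega^2t/2)$. Assume that it holds, together with $\mathcal G_\ell(y)$ for

$$y=\frac{\alpha^2\omega t}{8kDT^\star}.$$

The total failure probability has the stated form.

By (2) and Lem. 3, $v(a,a^\star)\le4Dh(a)/(\omega t)\le kDT^\star\Delta(a)^2/(\omega t)$. When $\mathrm{dis}(a,a^\star)$ is connected, Lem. 9 and (10) give

$$|\xi(a)-\xi(a^\star)|\le\tfrac\alpha2\Delta(a)+\tfrac{\alpha\kappa}2h(a)\le\alpha\Delta(a).$$

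Additivity extends this to all a. Also $\gamma_\ell(y)=\alpha/\sqrt{2kDT^\star}+\lambda_\ell\le DB$ by Lem. 3. So the snapshot is accurate.

On an accurate snapshot, the tables of $\hat\theta$ have range at most 3DB, and $\hat\theta(a^\star)-\hat\theta(a)\ge\kappa h(a)/2$ for all a. By (10), $\kappa/2\ge6D^2B(N^{1/r}-1)$.

Let $i\in\Lambda(u,r+1)$. Then $\Lambda(i,r)\subseteq\Lambda(u,2r+1)$, so no $\Lambda(i,r)$-deviation improves $b^u$. Lem. 7 with $f=\hat\theta$, $b=a^\star$ and $b'=b^u$ gives $b^u_i=a^\star_i$. For $r=\infty$, the claim holds because $a^\star$ is the unique maximizer of $\hat\theta$. □

### C.3 Proof of Lemma 11

**Step 1: each target is good on its ball.** By Lem. 10 and (4), the local instance of u has the restriction of $a^\star$ as its optimum. Its gaps are within a factor $1\pm\alpha$ of the true gaps, and so exceed $\lambda_\ell$.

Restrict an optimal distribution in (1) to $\Lambda(u,r)$. The probability of a configuration of $\mathcal S_e\cap\Lambda(u,r)$ is at least that of any extension to $\mathcal S_e$. The local characteristic time is therefore at most $T^\star/(1-\alpha)^2$. Since $\nu^u\ge(1-\alpha)\mu^u$, every $\Lambda(u,r)$-deviation a of $a^\star$ satisfies

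$$\Phi^{\rm loc}_{\nu^u}(a)\le\frac{1+\alpha}{1-\alpha}\cdot\frac{T^\star}{(1-\alpha)^2}\cdot(1+\alpha)^2\Delta(a)^2=\phi^3T^\star\Delta(a)^2,\tag{11}$$

where $\Phi^{\rm loc}$ is the numerator in (1) for the local instance.

**Step 2: factors are rarely split.** A factor is *split* if its agents do not all follow the same leader. Fix e, and let $\underline\psi(u)$ and $\overline\psi(u)$ be the minimum and maximum of $\psi_i(u)$ over $i\in\mathcal S_e$.

If $E_u/\underline\psi(u)<E_{u'}/\overline\psi(u')$ for all $u'\ne u$, the whole scope follows u. These events are disjoint. By the formula for the minimum of independent exponentials, each has probability at least $\underline\psi(u)/\sum_{u'}\overline\psi(u')$.

Agents in one scope are adjacent, so $\overline\psi(u)-\underline\psi(u)\le\frac{\log N}r(\overline\psi(u)+1)$. Moreover $\sum_u\overline\psi(u)\ge N-1\ge N/2$. Hence

$$\mathbb P(e\text{ is split})\le\frac{\sum_u(\overline\psi(u)-\underline\psi(u))}{\sum_u\overline\psi(u)}\le\eta:=\frac{3\log N}r.$$

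For $r=\infty$ no factor is split.

**Step 3: a fixed competitor.** Fix $a\ne a^\star$ and let $P=\mathrm{dis}(a,a^\star)$. Let X count the split factors in $\mathcal E(P)$. By Markov's inequality, the event $\mathcal H=\{X\le\eta Dh(a)/\alpha\}$ has probability at least $1-\alpha$.

Given the leaders π, let $\mu^\pi$ be the law of the action. Let $a^u$ equal a on $P\cap\pi^{-1}(u)$ and $a^\star$ elsewhere. An unsplit factor contributes equally to $\sum_u\Delta(a^u)$ and to $\Delta(a)$. For a split factor, the contributions differ by at most $(k+1)B$. Hence

$$\sum_u\Delta(a^u)\le\Delta(a)+(k+1)BX.$$

The term of an unsplit factor with leader u in $\Phi_{\mu^\pi}(a)$ is a term of $\Phi^{\rm loc}_{\nu^u}(a^u)$. A split factor contributes at most $2/\omega$. Since the gaps $\Delta(a^u)$ are nonnegative, (11) gives

$$\Phi_{\mu^\pi}(a)\le\phi^3T^\star\big(\Delta(a)+(k+1)BX\big)^2+\frac{2X}\omega.$$

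By (10), we may assume

$$\eta\le\min\Big\{\frac{\alpha^2\kappa}{(k+1)DB},\ \frac{2\alpha^2\omega}{kD}\Big\}.$$

Recall that $h(a)\le\Delta(a)/\kappa$ and $h(a)\le kT^\star\Delta(a)^2/4$. On $\mathcal H$, these give $(k+1)BX\le\alpha\Delta(a)$ and $2X/\omega\le\alpha T^\star\Delta(a)^2$. Thus $\Phi_{\mu^\pi}(a)\le\phi^3(1+\alpha)^3T^\star\Delta(a)^2$ on $\mathcal H$.

**Step 4: averaging.** We have $\mu\ge(1-\alpha)\mathbb E[\mu^\pi\mid\mathcal H]$ pointwise, and $\Phi_\mu(a)$ is convex in μ. Since $(1+\alpha)^2\le\phi$,

$$\Phi_\mu(a)\le\frac{\phi^3(1+\alpha)^3}{1-\alpha}T^\star\Delta(a)^2\le\phi^5T^\star\Delta(a)^2.\qquad\square$$

### C.4 Proof of Theorem 12

**Step 1: correctness.** By Lem. 9, all events $\mathcal G_\ell(y_\ell)$ hold except with probability $\sum_\ell\delta/(2\ell^2)\le\delta$. Assume that they hold and that agent u passes (3).

The true ranges on $\mathcal E(\Lambda(u,r))$ are at most $B^u$. For every $\Lambda(u,r)$-deviation a with connected disagreement set,

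$$\theta(b^u)-\theta(a)\ge\zeta^uh(a,b^u).$$

Additivity extends this to all $\Lambda(u,r)$-deviations. Lem. 7 with $f=\theta$, $b=b^u$ and $b'=a^\star$ gives $b^u_u=a^\star_u$. For $r=\infty$, the inequality says that $b^u$ is optimal on the component of u, and uniqueness gives the same conclusion. So every commitment is correct.

**Step 2: a sufficient condition for stopping.** Suppose that $t=t_\ell$ satisfies

$$t\ge\frac{t_\circ+t_1}\alpha,\qquad t\ge2\phi^{12}T^\star y_\ell,\tag{12}$$

and that all snapshots taken in $[\alpha t,t]$ are accurate. We show that every agent passes (3) on snapshot ℓ.

Let $\ell_0>1$ index the first of these snapshots. Consecutive snapshot times have ratio at most $1+2\alpha$, so $t_{\ell_0+1}\le(1+2\alpha)^2\alpha t\le2\alpha t$. Lem. 11 applies to every round in $(t_{\ell_0+1},t]$. By convexity, its bound also holds for the average $\bar\mu$ of their sampling laws.

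By (4), $N_j\ge(1-\alpha)(1-2\alpha)t\bar\mu_j$ for every entry. Using (2) and $(1-2\alpha)^{-1}\le\phi^2$,

$$v(a,a^\star)\le\frac{\phi^3}t\Phi_{\bar\mu}(a)\le\frac{\phi^8T^\star\Delta(a)^2}t.$$

By Lem. 10, we may replace $b^u$ by $a^\star$ in (3). By (12), the square-root term is at most $\phi^{-2}\Delta(a)\le(1-2\alpha)\Delta(a)$.

Next, $y_\ell\le t/(2T^\star)$ and Lem. 3 give $\gamma_\ell(y_\ell)\le B\sqrt{D/(2\omega)}+DB$. Hence $B^u\le(5D+\sqrt{2D/\omega})B$. Taking $C'_\varepsilon$ large in (10) gives $\zeta^u\le\alpha\kappa/2$. The linear term in (3) is then at most $\alpha\kappa h(a)\le\alpha\Delta(a)$.

The left side of (3) is at least $(1-\alpha)\Delta(a)$ by (4), so the test passes.

There are at most $C_\varepsilon$ snapshots in $[\alpha t,t]$. By Lem. 10, condition (12) therefore implies

$$\mathbb P(\tau>t_{\ell+1})\le C_\varepsilon N\exp(-t_\ell/L),\qquad L=C_\varepsilon(1+T^\star).\tag{13}$$

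**Step 3: the expected stopping time.** Since $t_{\ell+1}\ge(1+\alpha)t_\ell$, we have $\ell\le(3/\alpha)\log t_\ell$. If $t_\ell=(1+T^\star)s$ with $s\ge1$, then $\log t_\ell\le s\log(3+T^\star)$. Hence

$$y_\ell-\log\frac1\delta\le\log\big(36N\alpha^{-2}s^2\log^2(3+T^\star)\big).$$

The right side is at most $\alpha s/(2\phi^{12})$ once $s\ge C_\varepsilon\log(N\log(3+T^\star))$. So (12) holds whenever

$$t_\ell\ge t_\bullet:=2\phi^{13}T^\star\log\frac1\delta+C_\varepsilon\Big[(1+T^\star)\log\big(N\log(3+T^\star)\big)+t_\circ\Big].$$

Enlarge the constant so that $t_\bullet\ge2L\log N$.

For $n\ge\phi^2t_\bullet$, choose ℓ with $t_{\ell+1}\le n<t_{\ell+2}$. Then $t_\ell\ge n/\phi^2\ge\max\{t_\bullet,n/2\}$, and (13) gives $\mathbb P(\tau>n)\le C_\varepsilon N\exp(-n/(2L))$. Integrating this tail,

$$\mathbb E_\theta[\tau]\le\phi^2t_\bullet+2C_\varepsilon L.$$

In particular τ is almost surely finite, so L-TaS is δ-PAC. Since $\alpha\le\varepsilon/64$,

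$$\phi^{15}\le\exp\Big(\frac{30\alpha}{1-\alpha}\Big)\le\exp(\varepsilon/2)\le1+\varepsilon.$$

Substituting the value of $t_\circ$ gives the stated bound for each version.

Finally, for $\varepsilon=1/\log\log(1/\delta)$ we have $C_\varepsilon=o(\log(1/\delta))$. The upper bound then matches $2T^\star_\theta\,\mathrm{kl}(1-\delta,\delta)$ asymptotically, which proves the limit. □
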